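\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\wt}{\widetilde}

\title{Kernel Matrix-Vector Multiplication\\ Under Sparsity Assumptions in Time $n^{1.437}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be the $n\times n$ Gaussian kernel matrix of $n$ queries and $n$ keys in $\R^d$. For an arbitrary $x\in\R^n$, we want a vector $y$ with $\|Kx-y\|_2\le\epsilon\|x\|_2$. Indyk, Kapralov, Sheth and Wagner (ICLR 2025) solved this problem in time $\wt O(dn^{1.89}/\epsilon^2)$ when the entries of $K$ sum to $O(n)$, a model they proposed for attention matrices. We obtain the same guarantee under the same assumption in time $O(dn^{1.437}/\epsilon^{1.128})$. For constant $\epsilon$, the algorithm stays subquadratic when the entries sum to $n^{3/2-\gamma}$, for any fixed $\gamma>0$. Our exponent is below $3/2$, which we show is the limit for algorithms that treat $K$ as a generic matrix and read its entries. The main tool is an exact representation of the long-range part of the Gaussian kernel as a mixture of asymmetric locality sensitive filters with polynomially small weights.
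\end{abstract}

\section{Introduction}
Queries $q_1,\ldots,q_n\in\R^d$, keys $k_1,\ldots,k_n\in\R^d$ and a bandwidth $\sigma>0$ define the Gaussian kernel matrix $K_{ij}=e^{-\|q_i-k_j\|_2^2/2\sigma^2}$. Multiplying $K$ by a vector is a basic step in kernel density estimation (KDE) and in iterative methods for kernel matrices. It is also the core of attention computation, since an attention matrix is a Gaussian kernel matrix up to a rescaling of its rows \citep{ZHDK23,IKSW25}.

Evaluating all entries takes $O(n^2d)$ time, and under the Strong Exponential Time Hypothesis the exponent $2$ cannot be improved in high dimensions and at high precision \citep{BIS17}. This leads one to look for structure in the matrices that arise in applications. \citet{IKSW25} proposed the following assumption and tested it on several language models:
\begin{equation}\tag{A}\label{eq:A}
\parbox{0.85\linewidth}{For a constant $c$, the $n^2-n$ smallest entries of $K$ sum to at most $c$ times the sum of the $n$ largest.}
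\end{equation}
Every entry is at most $1$, so \eqref{eq:A} implies $\|K\|_1\le(1+c)n$, where $\|K\|_1$ is the sum of all entries. Their main theorem states that under \eqref{eq:A}, for any $x\in\R^n$, one can find $y$ with $\|Kx-y\|_2\le\epsilon\|x\|_2$ in time $\wt O(dn^{1.89}/\epsilon^2)$, with probability $0.99$.

\subsection{Our Results}
We improve the dependence on both $n$ and $\epsilon$, and allow a larger entry sum. Throughout,
\[
\tau=\frac{6+\sqrt2}{17}=0.43613\ldots
\]

\begin{theorem}\label{thm:main}
Given the queries, the keys, any $x\in\R^n$, an error $\epsilon\in(0,1]$, and a number $\kappa\ge1$ with $\|K\|_1\le\kappa n$, Algorithm~\ref{alg:main} \textsc{SplitKMV} runs in time
\[
d\cdot n^{1+\tau+o(1)}\cdot(\kappa/\epsilon)^{2-2\tau}
\]
and returns $y$ such that $\|Kx-y\|_2\le\epsilon\|x\|_2$ with probability at least $0.99$. In particular, under \eqref{eq:A} the running time is $O(dn^{1.437}/\epsilon^{1.128})$.
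\end{theorem}

The proof is in Section~\ref{sec:algo}. There is no restriction on the dimension, on the diameter of the data, or on the signs of $x$. If the constant in \eqref{eq:A} is unknown, one can take $\kappa=\ln n$. We point out two features of the bound.
\begin{itemize}
\item It is subquadratic whenever $\kappa/\epsilon\le n^{1/2-\gamma}$ for a fixed $\gamma>0$. Under \eqref{eq:A} this covers errors almost down to $n^{-1/2}$, whereas the earlier bound becomes quadratic at $\epsilon=n^{-0.055}$. For constant $\epsilon$ it covers all matrices with $\|K\|_1\le n^{3/2-\gamma}$.
\item Its exponent is below $3/2$. In Section~\ref{sec:lower} we show that for general matrices satisfying \eqref{eq:A}, one must read $\Omega(n^{3/2}/\epsilon)$ entries, even if each entry is known in advance up to a factor of $2$. Our algorithm avoids this bound by summing whole blocks of entries at once.
\end{itemize}

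\subsection{Related Work}
The closest work is that of \citet{IKSW25}, whose bound is the best we know of for this problem. They use locality sensitive hashing (LSH) to find the large entries of $K$, and sample the other entries, with a budget for each row computed by a KDE data structure. We keep the idea of listing the large entries by hashing and charging the collisions to $\|K\|_1$. Hashing has also been combined with sampling by squared norms \citep{ZHDK23,HJK24} and with random features \citep{CDW21} to approximate attention.

Hashing-based KDE \citep{CS17,CKNS20} gives subquadratic products of a symmetric kernel matrix with a \emph{non-negative} vector, with error $\epsilon\|Kx\|_2$ \citep{BIMW21}. \citet{SSX25} improved the time for that task to $\wt O(dn^{1.173+o(1)}/\epsilon^{2.173+o(1)})$. These results do not cover signed vectors, and $\|Kx\|_2$ can be as large as $\sqrt n\|x\|_2$ under \eqref{eq:A}. KDE with additive error $\eta$, recently improved by \citet{W26}, gives error $\eta\|x\|_1$ in each coordinate. For a flat vector our guarantee would require $\eta=\epsilon/n$, which yields no subquadratic bound.

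We borrow several other ideas. Splitting a kernel into a short-range part that is summed directly and a smooth long-range part goes back to \citet{E21}. Kernels were written as mixtures of collision probabilities in the random binning features of \citet{RR07}, and \citet{CS19} combine hash functions of several scales to estimate one kernel sum. Our filters are a variant of the asymmetric filters used for near neighbor search \citep{C17,ALRW17}, with the product structure of \citet{BDGL16}. We define them by applying correlated sampling \citep{H07} to the likelihood ratios that also serve as positive random features in \citet{CLD21}. Finally, we combine estimates of different accuracies by multilevel Monte Carlo \citep{G08}. What is new here is the particular splitting of Lemma~\ref{lem:split} and its use for matrix-vector products.

\subsection{Overview of our Techniques}
In this overview $\kappa$ and $\epsilon$ are constants, $\|x\|_2=1$, and we omit factors $dn^{o(1)}$. The target running time is $nT$.

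\textbf{Sparsifying $x$}: Sampling coordinates by their squares gives an unbiased copy $x'$ of $x$ with about $s$ nonzeros, such that $\E\|A(x-x')\|_2^2\le\|A\|_F^2/s$ for every matrix $A$. Call an entry of $K$ heavy if it is at least $1/T$. The heavy entries can be listed in time $nT$, and the squares of the others sum to $O(n/T)$. Applying the heavy entries to $x$ and the others to $x'$, with $s=T$, gives squared error $O(n/T^2)$. This already achieves time $n^{3/2}$.

\textbf{Splitting the kernel}: To do better, we subtract from $K$ a long-range part $G$, with $0\le G\le K$ entrywise. It agrees with $K$ on the light entries up to relative error $\sqrt w$, for a small number $w$. Applied to $K-G$, the method above has squared error $O(wn/T^2)$, so $T=\sqrt{wn}$ suffices. The matrix $G$ is designed to be the expectation of a hashing estimator whose entries are at most about $w$. The variances of these entries therefore sum to about $wn$. The estimator is asymmetric: a query visits one bucket, while a key is stored in $T/w$ buckets. We construct such a splitting with $w=T^{-(1-1/\sqrt2)}$, which gives $T=n^\tau$.

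\textbf{Estimating the long-range part}: Storing all $n$ keys in $T/w$ buckets each would be too slow. We instead write $x$ as a telescoping sum of differences of sparsified copies, with $s=T,2T,\ldots,T^2$. The difference at level $s$ has $O(s)$ nonzeros and variance $O(1/s)$ in each coordinate, so it needs only $T^2/s$ repetitions of the estimator. The queries then cost $nT^2/s\le nT$, and the keys cost $(T^2/s)\cdot s\cdot T/w=nT$.

\section{Preliminaries and Notation}
We scale the points so that $\sigma=1$, and write $r_{ij}=\|q_i-k_j\|_2$. We assume that $n$ exceeds a sufficiently large absolute constant. A factor $n^{o(1)}$ depends only on $n$. We write $\|\cdot\|_F$ for the Frobenius norm and $\nnz(v)$ for the number of nonzeros of $v$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For $t\ge0$ they satisfy the standard bounds
\begin{equation}\label{eq:tail}
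\frac{\varphi(t)}{1+t}\le\Phi(-t)\le\frac12e^{-t^2/2}.
\end{equation}
Running times count operations on real numbers. Rounding, elementary functions, $\Phi$, and uniform or Gaussian samples have unit cost. We fix
\[
R=45\ln^{5/8}n,\qquad m=\lceil\ln^{1/2}n\rceil,\qquad M=\lceil\exp(\ln^{0.9}n)\rceil .
\]
Note that $M$ and $(e\ln M)^m$ are $n^{o(1)}$.

We need two tools. Their proofs, and those of the later lemmas, are in Appendix~\ref{sec:appendix}. The first tool reduces the problem to points in a ball of radius $R$, using a random projection and a grid as in \citet{IM98}.

\begin{lemma}\label{lem:groups}
In time $dn^{1+o(1)}$ we can arrange the points into groups, each with a center, so that every query is in exactly one group and every key is in at most $n^{o(1)}$ groups. With probability at least $1-1/n$, both of the following hold.
\begin{enumerate}
\item[(a)] If $K_{ij}\ge n^{-5}$, then $k_j$ belongs to the group of $q_i$.
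\item[(b)] All points of a group are within distance $R$ of its center.
\end{enumerate}
\end{lemma}

From now on we fix groups satisfying (a) and (b). Each group is processed separately, with its center moved to the origin.

The second tool assigns buckets to points. A bucket is a tuple $\bu=(u_1,\ldots,u_m)\in[M]^m$.

\begin{definition}\label{def:filter}
A \emph{filter system} with scale $a\in[1,2]$ and slack $U\ge1$ consists of independent variables $g_{l,u}\sim N(0,I_d)$ and $h_{l,u}\sim\mathrm{Unif}[0,M]$, for $l\in[m]$ and $u\in[M]$. Put $\lambda=2a/\sqrt m$ and
\[
f_p(g)=e^{\lambda\langle p,g\rangle-\lambda^2\|p\|_2^2/2},\qquad
F_p(\bu)=\prod_{l=1}^m f_p(g_{l,u_l}),\qquad
\ell_\bu(p)=\frac{\ln F_p(\bu)}{2a}.
\]
The buckets of a query $q$ and of a key $p$ are, respectively,
\[
\cA(q)=\{\bu: h_{l,u_l}\le f_q(g_{l,u_l})\text{ for all }l\},\qquad
\cB(p)=\Big\{\bu:\prod_{l=1}^m h_{l,u_l}\le U F_p(\bu)\Big\}.
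\]
\end{definition}

\begin{lemma}\label{lem:filter}
Let $\|q\|_2,\|p\|_2\le R$, $r=\|q-p\|_2$, and $Z_\bu=\ell_\bu(q)-\ell_\bu(p)$.
\begin{enumerate}
\item[(a)] $\E|\cA(q)|\le1$ and $\E|\cB(p)|\le Un^{o(1)}$. Each of these sets can be listed in time $n^{o(1)}(d+\text{its size})$.
\item[(b)] If $\bu\in\cA(q)$ and $2aZ_\bu\le\ln U$, then $\bu\in\cB(p)$.
\item[(c)] Let $\psi:\R\to[0,\eta]$ be measurable, $X=\sum_{\bu\in\cA(q)}\psi(Z_\bu)$, and $Z\sim N(ar^2,r^2)$. Then
\[
\E\psi(Z)-\eta n^{-6}\le\E X\le\E\psi(Z),\qquad \E X^2\le2^m\eta\,\E X.
\]
\item[(d)] If $a=U=1$, then $\E|\cA(q)\cap\cB(p)|\le n^{o(1)}(e^{-r^2/2}+1/n)$.
\end{enumerate}
\end{lemma}

The accuracy in (c) matters. Knowing a collision probability up to a factor $n^{o(1)}$ is enough for near neighbor search, but we need an estimator with polynomially small bias.

\section{Algorithm}\label{sec:algo}
This section presents the four components of the algorithm and then proves Theorem~\ref{thm:main}. The case $x=0$ is trivial, so we normalize $\|x\|_2=1$. Let $\xi=1-1/\sqrt2$, so that $\tau=1/(2+\xi)$. We set
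\begin{equation}\label{eq:params}
\begin{gathered}
\delta=2^{-m}\epsilon,\qquad \Lambda=n\delta^2/\kappa^2,\qquad T_0=\Lambda^\tau,\qquad T=T_0\kappa^2/\delta^2,\\
w=T_0^{-\xi},\qquad U=T_0^{1+\xi},\qquad \theta=\kappa/T.
\end{gathered}
\end{equation}
Then $T=n\Lambda^{\tau-1}=n^\tau(\kappa/\delta)^{2-2\tau}$, and our goal is time $dn^{1+o(1)}T$. If $\Lambda<100$, the exact product takes time $O(dn^2)=O(dnT)$. We therefore assume $100\le\Lambda\le n$. Using $\Lambda=T_0^{2+\xi}$ and $\delta\le1\le\kappa$, we get
\begin{equation}\label{eq:facts}
w\kappa^2n=\delta^2T^2,\qquad UT=n,\qquad \frac1n\le\theta\le\frac1{T_0},\qquad w\ge\frac1n,\qquad \delta^2\ge\frac1n .
\end{equation}

\subsection{Sparsifying $x$}
\begin{definition}
For $s>0$, let $\pi_j=\min\{1,sx_j^2\}$. An \emph{$s$-sample} of $x$ is a random vector $x'$ with independent coordinates, where $x'_j=x_j/\pi_j$ with probability $\pi_j$ and $x'_j=0$ otherwise.
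\end{definition}

The following facts about such samples are standard.

\begin{lemma}\label{lem:sample}
Let $x'$ be an $s$-sample, $x''$ a $2s$-sample, and $A$ a random matrix, all three independent. Then
\[
\E\,\nnz(x')\le s,\qquad
\E\|A(x-x')\|_2^2\le\frac{\E\|A\|_F^2}{s},\qquad
\E\|A(x''-x')\|_2^2\le\frac{2\,\E\|A\|_F^2}{s}.
\]
\end{lemma}

\subsection{Splitting the kernel}
We next define the long-range part of the kernel. Put
\[
z=\sqrt\xi\,\ln T_0,\qquad b_0=\frac{1-\xi}{2\sqrt\xi},\qquad a(b)=\sqrt{1+b^2}.
\]
Since $\Lambda\ge100$, we have $z\ge1$. Also $a(b_0)=(1+\xi)/(2\sqrt\xi)<2$, so
\begin{equation}\label{eq:ab}
a(b_0)-b_0=\sqrt\xi,\qquad e^{-\sqrt\xi z}=w,\qquad 2a(b_0)z=\ln U .
\end{equation}

\begin{definition}\label{def:split}
Let $\chi(0)=0$, and for $r>0$ let
\[
\chi(r)=\int_{z-1}^{z}\Big[\Phi\Big(\frac\zeta r+b_0r\Big)-\Phi\Big(\frac\zeta r-b_0r\Big)\Big]\,d\zeta\ \in[0,1].
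\]
The \emph{long-range part} of $K$ is $G_{ij}=K_{ij}\chi(r_{ij})$. The set of \emph{heavy pairs} is $S=\{(i,j):K_{ij}\ge\theta\}$. We write
\[
K=G+H+D,
\]
where $H$ equals $K-G$ on $S$ and vanishes elsewhere.
\end{definition}

Since $t\Phi(t)+\varphi(t)$ is an antiderivative of $\Phi$, evaluating $\chi$ takes $O(1)$ operations. The next lemma is the key step. It shows that $G$ is an expectation of the kind that Lemma~\ref{lem:filter}(c) estimates, with weights of order $w$, and that the remainder $D$ is small.

\begin{lemma}\label{lem:split}
For $|b|\le b_0$, let $\psi_b(\zeta)=2b_0\,e^{-(a(b)-b)\zeta}$ for $\zeta\in[z-1,z]$, and $\psi_b(\zeta)=0$ otherwise.
\begin{enumerate}
\item[(a)] Let $r\ge0$. Draw $b\sim\mathrm{Unif}[-b_0,b_0]$ and then $Z\sim N(a(b)r^2,r^2)$. Then
\[
e^{-r^2/2}\chi(r)=r^2\,\E\psi_b(Z).
\]
\item[(b)] $0\le\psi_b\le3w$.
\item[(c)] If $e^{-r^2/2}\le1/T_0$, then $1-\chi(r)\le\sqrt w$.
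\item[(d)] $\|D\|_F^2\le\delta^2T$ and $\|G\|_F^2\le6\delta^2T^2\ln n$.
\end{enumerate}
\end{lemma}

\subsection{Finding heavy pairs}
There are at most $\|K\|_1/\theta\le nT$ heavy pairs. Following \citet{IKSW25}, we find them by repeated hashing.

\begin{lemma}\label{lem:heavy}
Algorithm~\ref{alg:heavy} \textsc{ListHeavy} runs in expected time $dn^{1+o(1)}T$. It returns a subset of $S$, which equals $S$ with probability at least $1-1/n$.
\end{lemma}

\begin{algorithm}[H]
\caption{\textsc{ListHeavy}}\label{alg:heavy}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The groups and the threshold $\theta$.
\FOR{$\lceil2^m\ln^2n/\theta\rceil$ independent rounds}
\STATE Draw a filter system with scale $1$ and slack $1$.
\STATE In each group, store every key $k_j$ in the buckets $\cB(k_j)$.
\STATE For each query $q_i$, scan the buckets $\cA(q_i)$ of its group. Evaluate $K_{ij}$ for each key $k_j$ found, and record $(i,j)$ if $K_{ij}\ge\theta$.
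\ENDFOR
\STATE Return the set of recorded pairs.
\end{algorithmic}
\end{algorithm}

\subsection{Estimating the long-range part}
Inside a bucket, the weight $r_{ij}^2\psi_b(\ell_\bu(q_i)-\ell_\bu(k_j))$ is nonzero only if $\ell_\bu(k_j)$ lies in an interval determined by the query. On that interval it is an inner product of two vectors in $\R^{d+2}$, one depending on the query and one on the key. A query can therefore add up the whole bucket using prefix sums, without scanning it.

\begin{lemma}\label{lem:long}
On input $v\in\R^n$ and an integer $L\ge1$, Algorithm~\ref{alg:long} \textsc{ApproxLong} runs in expected time $dn^{o(1)}L\,(n+U\,\nnz(v))$. It returns $\overline Gv$, where $\overline G$ is a random matrix that does not depend on $v$ and satisfies
\[
\E\|\overline G-G\|_F^2\le\frac{12R^2\,2^m\,\delta^2T^2}{L}+n^{-8}.
\]
\end{lemma}

\begin{algorithm}[H]
\caption{\textsc{ApproxLong}}\label{alg:long}
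\begin{algorithmic}[1]
\STATE \textbf{Input:} The groups, a vector $v$, and a number of rounds $L$. Initialize $y=0$.
\FOR{$L$ independent rounds}
\STATE Draw $b\sim\mathrm{Unif}[-b_0,b_0]$, and then a filter system with scale $a=a(b)$ and slack $U$.
\STATE In each group, for every key $k_j$ with $v_j\ne0$ and every $\bu\in\cB(k_j)$, store in bucket $\bu$ the vector $v_j\,e^{(a-b)\ell_\bu(k_j)}\,(1,\,k_j,\,\|k_j\|_2^2)$.
\STATE Sort each nonempty bucket $\bu$ by $\ell_\bu(k_j)$ and compute the prefix sums of its vectors.
\FOR{every query $q_i$ and every $\bu\in\cA(q_i)$}
\STATE In bucket $\bu$ of the group of $q_i$, let $V$ be the sum of the vectors with $\ell_\bu(q_i)-\ell_\bu(k_j)\in[z-1,z]$.
\STATE Add $2b_0\,e^{-(a-b)\ell_\bu(q_i)}\,\big\langle(\|q_i\|_2^2,\,-2q_i,\,1),\,V\big\rangle$ to $y_i$.
\ENDFOR
\ENDFOR
\STATE Return $y/L$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} puts the components together.

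\begin{algorithm}[H]
\caption{\textsc{SplitKMV}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Queries, keys, a unit vector $x$, and parameters $\epsilon,\kappa$.
\STATE Set the parameters by \eqref{eq:params}. If $\Lambda<100$, return the exact product $Kx$.
\STATE Form the groups of Lemma~\ref{lem:groups}. Run \textsc{ListHeavy} and evaluate $H$ on the returned pairs.
\STATE Let $J=\lceil\log_2T\rceil$ and $s_t=2^tT$. Draw independent $s_t$-samples $x^{(t)}$ of $x$ for $t=0,\ldots,J$.
\STATE For $t=0,\ldots,J-1$, let $y^{(t)}=\textsc{ApproxLong}(x^{(t+1)}-x^{(t)},\,L_t)$, where $L_t=\lceil T^2/s_t\rceil$.
\STATE Return $y=Hx+(K-H)x^{(0)}+\sum_{t<J}y^{(t)}$, computing the first two terms exactly.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the error. With probability at least $1-2/n$, the groups satisfy Lemma~\ref{lem:groups}(a),(b) and \textsc{ListHeavy} returns $S$. Fix such an outcome. The later steps use fresh randomness. Let $\Delta_t=x^{(t+1)}-x^{(t)}$, and write $y^{(t)}=\overline G_t\Delta_t$ as in Lemma~\ref{lem:long}. The matrix $\overline G_t$ is independent of the samples. Since $K-H=G+D$ and $x-x^{(0)}=x-x^{(J)}+\sum_{t<J}\Delta_t$,
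\[
Kx-y=D(x-x^{(0)})+G(x-x^{(J)})+\sum_{t<J}(G-\overline G_t)\Delta_t .
\]
We have $s_0=T$ and $s_J\ge T^2$, so Lemmas~\ref{lem:sample} and~\ref{lem:split}(d) give
\[
\E\|D(x-x^{(0)})\|_2^2\le\delta^2,\qquad \E\|G(x-x^{(J)})\|_2^2\le6\delta^2\ln n .
\]
We also have $s_tL_t\ge T^2$ and $\delta^2\ge1/n$, so Lemmas~\ref{lem:sample} and~\ref{lem:long} give
\[
\E\|(G-\overline G_t)\Delta_t\|_2^2\le\frac2{s_t}\Big(\frac{12R^22^m\delta^2T^2}{L_t}+n^{-8}\Big)\le25R^22^m\delta^2 .
\]
By Minkowski's inequality and $J=O(\log n)$,
\[
\big(\E\|Kx-y\|_2^2\big)^{1/2}\le2^{-m}\epsilon\,\big(1+\sqrt{6\ln n}+5JR\,2^{m/2}\big)=o(1)\cdot\epsilon .
\]
Markov's inequality now gives $\|Kx-y\|_2\le\epsilon$ with probability $1-o(1)$.

Next we bound the expected time, for any groups satisfying Lemma~\ref{lem:groups}(a),(b). Forming the groups and $H$ costs $dn^{1+o(1)}T$ by Lemmas~\ref{lem:groups} and~\ref{lem:heavy}. The products with $H$ cost $O(nT)$, and $Kx^{(0)}$ costs $O(dns_0)=O(dnT)$. For $t<J$ we have $T\le s_t\le T^2$, so $L_t\le2T^2/s_t$. Moreover $\E\,\nnz(\Delta_t)\le3s_t$. By Lemma~\ref{lem:long} and $UT=n$, level $t$ costs
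\[
dn^{o(1)}\cdot\frac{2T^2}{s_t}\,(n+3Us_t)\le dn^{o(1)}(2nT+6UT^2)=dn^{1+o(1)}T .
\]
The total expected time is thus $dn^{1+o(1)}T=dn^{1+\tau+o(1)}(\kappa/\epsilon)^{2-2\tau}$. We stop the algorithm if it exceeds $1000$ times this bound. This makes the time bound hold in the worst case, and the total failure probability is at most $0.001+o(1)\le0.01$. The last claim of the theorem follows from $1+\tau<1.437$ and $2-2\tau<1.128$.
\end{proof}

\section{A lower bound for reading entries}\label{sec:lower}
Hashing and KDE tell an algorithm where the mass of $K$ lies. We show that this information, together with access to individual entries, does not suffice to beat the exponent $3/2$. The statement concerns general matrices satisfying \eqref{eq:A}. It is not a lower bound for Gaussian kernel matrices given by their points.

\begin{proposition}\label{prop:lower}
Let $n^{-1/2}\le\epsilon\le1$. There are a vector $x$, a matrix $B$, and a distribution over matrices $A\in[0,1]^{n\times n}$ that satisfy \eqref{eq:A} with $c=1$ and $B/2\le A\le B$ entrywise, with the following property. Any algorithm that knows $x$ and $B$, accesses $A$ by reading entries, and returns $y$ with $\|Ax-y\|_2\le\epsilon\|x\|_2$ with probability $0.99$, must read $\Omega(n^{3/2}/\epsilon)$ entries in the worst case.
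\end{proposition}

The proof is in Appendix~\ref{sec:appendix}.

\section{Conclusion}
We reduced the time for Gaussian kernel matrix-vector multiplication under \eqref{eq:A} from $\wt O(dn^{1.89}/\epsilon^2)$ to $O(dn^{1.437}/\epsilon^{1.128})$. Listing heavy entries and sampling the vector reaches the exponent $3/2$. The further gain comes from estimating the long-range part of the kernel with asymmetric filters.

The result is asymptotic. Its $n^{o(1)}$ factor is large, and we make no claim about practical performance. We also do not know whether the exponent $1+\tau$ is optimal.

\appendix
\section{Appendix: Full Proofs}\label{sec:appendix}
Groups and nonempty buckets are kept in balanced search trees. Searching and sorting cost polylogarithmic factors, which we absorb into $n^{o(1)}$.

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
Let $d'=\lceil40\ln n/\ln\ln n\rceil$, and let $\Pi\in\R^{d'\times d}$ have independent standard normal entries. For $v\ne0$, the ratio $Y=\|\Pi v\|_2^2/\|v\|_2^2$ is chi-squared with $d'$ degrees of freedom. Chernoff bounds give $\Prb[Y>t]\le2^{d'/2}e^{-t/4}$, and $\Prb[Y<t]\le(et/d')^{d'/2}$ for $t<d'$. At $t=20\ln n$ and $t=\ln^{3/4}n$ respectively, both bounds are $n^{-5+o(1)}$. So with probability at least $1-1/n$, every difference $v$ of two input points satisfies
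\begin{equation}\label{eq:jl}
\ln^{3/4}n\cdot\|v\|_2^2\le\|\Pi v\|_2^2\le20\ln n\cdot\|v\|_2^2 .
\end{equation}

Let $\rho=15\ln n$. Round every projected point to the nearest point of the grid $(\rho/\sqrt{d'})\mathbb Z^{d'}$. This moves it by at most $\rho/2$. Queries with the same grid point form a group, and any one of them serves as its center. A key joins every group whose grid point is within $2\rho$ of its own. The number of grid points it must examine is
\[
\big|\{t\in\mathbb Z^{d'}:\|t\|_2^2\le4d'\}\big|\le e^{4d'}\Big(\sum_{t\in\mathbb Z}e^{-t^2}\Big)^{d'}\le(2e^4)^{d'}=n^{o(1)},
\]
and they can be enumerated coordinate by coordinate. This bounds both the running time and the number of groups containing a key.

Assume \eqref{eq:jl}. If $K_{ij}\ge n^{-5}$, then $r_{ij}^2\le10\ln n$, so $\|\Pi(q_i-k_j)\|_2\le\rho$. The two grid points are then within $2\rho$, which proves (a). The projection of any member of a group is within $3\rho$ of the projection of its center. Its true distance from the center is therefore at most $3\rho/\ln^{3/8}n=R$, which proves (b).
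\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The function $f_p$ is the density of $N(\lambda p,I_d)$ with respect to $N(0,I_d)$. In particular $\E f_p(g_{l,u})=1$ and $\E F_p(\bu)=1$. Let $\alpha=1-1/\ln M$. For $h\sim\mathrm{Unif}[0,M]$ we have $M\,\E h^{-\alpha}=M^{1-\alpha}/(1-\alpha)=e\ln M$. By Markov's inequality, for every bucket $\bu$ and every $t>0$,
\begin{equation}\label{eq:vol}
M^m\,\Prb\Big[\prod_l h_{l,u_l}\le t\Big]\le(e\ln M)^m\,t^\alpha=n^{o(1)}t^\alpha .
\end{equation}

\textbf{Part (a).} The set $\cA(q)$ is the Cartesian product of the $m$ independent sets $\cA_l=\{u:h_{l,u}\le f_q(g_{l,u})\}$. Each $u$ lies in $\cA_l$ with probability at most $\E f_q(g_{l,u})/M=1/M$. Hence $\E|\cA_l|\le1$ and $\E|\cA(q)|\le1$. Next, condition on the Gaussians and apply \eqref{eq:vol} with $t=UF_p(\bu)$. By Jensen's inequality,
\[
\E|\cB(p)|\le n^{o(1)}\,\E\big[(UF_p(\bu))^\alpha\big]\le n^{o(1)}U .
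\]
Computing the $mM$ values of $f_q$ or $f_p$ takes time $O(dmM)$, after which $\cA(q)$ is listed directly. To list $\cB(p)$, sort the ratios $h_{l,u}/f_p(g_{l,u})$ for each $l$, and run a depth-first search over prefixes of $\bu$. Try the extensions of a prefix in sorted order. Stop at the first one whose product, completed by the smallest ratios of the remaining coordinates, exceeds $U$. Every accepted prefix leads to an output, so the search takes $\mathrm{poly}(m)$ time per output.

\textbf{Part (b).} If $\bu\in\cA(q)$, then $\prod_l h_{l,u_l}\le F_q(\bu)=e^{2aZ_\bu}F_p(\bu)\le UF_p(\bu)$.

\textbf{Part (c).} Fix $\bu$ and write $g_l=g_{l,u_l}$. Given the Gaussians, $\bu\in\cA(q)$ with probability $\prod_l\min\{f_q(g_l),M\}/M$. Summing over the $M^m$ buckets and changing measure gives
\begin{equation}\label{eq:tilt}
\E X=\E'\Big[\psi(Z_\bu)\prod_l\min\{1,M/f_q(g_l)\}\Big],
\end{equation}
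where under $\E'$ we have $g_l=\lambda q+g_l'$ with independent $g_l'\sim N(0,I_d)$. Substituting this into the definition of $\ell_\bu$,
\[
Z_\bu=\frac1{2a}\sum_{l=1}^m\Big(\frac{\lambda^2r^2}{2}+\lambda\langle q-p,g_l'\rangle\Big)
=ar^2+\frac1{\sqrt m}\sum_{l=1}^m\langle q-p,g_l'\rangle\ \sim\ N(ar^2,r^2).
\]
This proves $\E X\le\E\psi(Z)$. Under the same measure, $\ln f_q(g_l)\sim N(\nu/2,\nu)$, where $\nu=\lambda^2\|q\|_2^2\le16R^2/m=O(\ln^{3/4}n)$. Since $\ln M\ge\ln^{0.9}n$, the product in \eqref{eq:tilt} differs from $1$ with probability at most $m\exp(-\Omega(\ln^{1.05}n))\le n^{-6}$. This proves the lower bound on $\E X$.

For the second moment, $X\le\eta|\cA(q)|$ gives
\[
\E X^2\le\eta\sum_\bu\E\big[\mathbf 1_{\{\bu\in\cA(q)\}}\,\psi(Z_\bu)\,|\cA(q)|\big].
\]
In the term for $\bu$, condition on the $m$ pairs $(g_{l,u_l},h_{l,u_l})$. They determine the first two factors. The sets $\cA_l$ remain independent, and each has conditional expected size at most $2$. So $|\cA(q)|$ has conditional expectation at most $2^m$, and $\E X^2\le2^m\eta\,\E X$.

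\textbf{Part (d).} A common bucket satisfies $\prod_l h_{l,u_l}\le\min\{F_q(\bu),F_p(\bu)\}\le\sqrt{F_q(\bu)F_p(\bu)}$. The Gaussian moment generating function gives $\E\sqrt{F_q(\bu)F_p(\bu)}=e^{-m\lambda^2r^2/8}=e^{-r^2/2}$. By \eqref{eq:vol} and Jensen's inequality, the expected number of common buckets is at most $n^{o(1)}(e^{-r^2/2})^\alpha$. Finally, $t^\alpha\le(t+1/n)^\alpha\le n^{1/\ln M}(t+1/n)$ for all $t\ge0$, and $n^{1/\ln M}=n^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We have $\E\,\nnz(x')=\sum_j\pi_j\le s$. If $\pi_j\in\{0,1\}$, then $x_j'=x_j$. Otherwise $x'_j$ has mean $x_j$ and variance at most $x_j^2/\pi_j=1/s$. Thus $x-x'$ and $x''-x'$ each have independent centered coordinates, with variances at most $1/s$ and $2/s$ respectively. If $\Delta$ is either vector, it is independent of $A$, so the cross terms vanish and $\E\|A\Delta\|_2^2=\sum_{i,j}\E A_{ij}^2\cdot\E\Delta_j^2$.
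\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
\textbf{Part (a).} Both sides vanish at $r=0$. For $r>0$ and $a=a(b)$, the density of $Z$ given $b$ is $r^{-1}\varphi(\zeta/r-ar)$. Since $a^2=1+b^2$,
\[
-(a-b)\zeta-\frac12\Big(\frac\zeta r-ar\Big)^2
=b\zeta-\frac{\zeta^2}{2r^2}-\frac{(1+b^2)r^2}{2}
=-\frac{r^2}2-\frac12\Big(\frac\zeta r-br\Big)^2 .
\]
The factor $2b_0$ in $\psi_b$ cancels the density of $b$. Therefore
\[
r^2\,\E\psi_b(Z)=e^{-r^2/2}\int_{z-1}^z\int_{-b_0}^{b_0}r\,\varphi\Big(\frac\zeta r-br\Big)\,db\,d\zeta=e^{-r^2/2}\chi(r).
\]

\textbf{Part (b).} The function $a(b)-b$ is decreasing, so by \eqref{eq:ab} it is at least $\sqrt\xi$ on $[-b_0,b_0]$. For $\zeta\ge z-1\ge0$ we get $\psi_b(\zeta)\le2b_0e^{-\sqrt\xi(z-1)}=2b_0e^{\sqrt\xi}w$. This is at most $3w$, because $b_0<0.66$ and $e^{\sqrt\xi}<2$.

\textbf{Part (c).} Since $0\le\zeta\le z$ on the range of integration,
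\[
1-\chi(r)=\int_{z-1}^z\Big[\Phi\Big(-\frac\zeta r-b_0r\Big)+\Phi\Big(\frac\zeta r-b_0r\Big)\Big]d\zeta\le2\,\Phi\Big(-\Big(b_0r-\frac zr\Big)\Big).
\]
The function $b_0r-z/r$ is increasing, and $r\ge\sqrt{2\ln T_0}$ by hypothesis. Hence
\[
b_0r-\frac zr\ge\Big(\frac{1-\xi}{\sqrt{2\xi}}-\sqrt{\frac\xi2}\Big)\sqrt{\ln T_0}
=\frac{1-2\xi}{\sqrt{2\xi}}\sqrt{\ln T_0}=\sqrt{\xi\ln T_0}.
\]
The last step uses $1-2\xi=\sqrt2\,\xi$, which is the reason for our choice of $\xi$. By \eqref{eq:tail}, $1-\chi(r)\le T_0^{-\xi/2}=\sqrt w$.

\textbf{Part (d).} The matrix $D$ vanishes on $S$. Outside $S$ we have $K_{ij}<\theta\le1/T_0$, so (c) gives $D_{ij}^2\le wK_{ij}^2\le w\theta K_{ij}$. Summing and using \eqref{eq:facts},
\[
\|D\|_F^2\le w\theta\kappa n=w\kappa^2n/T=\delta^2T .
\]
If $r_{ij}^2\le2\ln n$, then (a) and (b) give $G_{ij}\le6w\ln n$. Otherwise $G_{ij}\le K_{ij}\le1/n\le w$. In both cases $G_{ij}^2\le6w\ln n\cdot K_{ij}$. Hence $\|G\|_F^2\le6w\kappa n\ln n\le6\delta^2T^2\ln n$.
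\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Only heavy pairs are recorded. Fix $(i,j)\in S$ and let $r=r_{ij}$. Since $\theta\ge1/n$, the two points share a group and $r\le\sqrt{2\ln n}$. Apply Lemma~\ref{lem:filter}(c) with $a=1$ and $\psi$ the indicator of $(-\infty,0]$. By \eqref{eq:tail},
\[
\E X\ge\Phi(-r)-n^{-6}=\Omega(\theta/\sqrt{\ln n}).
\]
By the Cauchy--Schwarz inequality, $\Prb[X>0]\ge(\E X)^2/\E X^2\ge2^{-m}\E X$. If $X>0$, then by Lemma~\ref{lem:filter}(b) the two points have a common bucket, and the pair is recorded. So the pair is missed in all rounds with probability $\exp(-\Omega(\ln^{3/2}n))\le n^{-3}$. A union bound over $S$ gives the success probability.

In one round, listing the buckets of all points takes expected time $dn^{1+o(1)}$ by Lemmas~\ref{lem:groups} and~\ref{lem:filter}(a). By Lemma~\ref{lem:filter}(d), the expected number of keys scanned is at most $n^{o(1)}\sum_{i,j}(K_{ij}+1/n)\le\kappa n^{1+o(1)}$. Each costs time $dn^{o(1)}$. There are $n^{o(1)}/\theta$ rounds, and $\kappa/\theta=T$.
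\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Consider one round. If $k_j$ is in the group of $q_i$, define
\[
\widehat G_{ij}=r_{ij}^2\sum_{\bu\in\cA(q_i)}\psi_b\big(\ell_\bu(q_i)-\ell_\bu(k_j)\big).
\]
Otherwise let $\widehat G_{ij}=0$. This matrix does not depend on $v$.

\textbf{Output.} If the term for $\bu$ is nonzero, then $2a(\ell_\bu(q_i)-\ell_\bu(k_j))\le2a(b_0)z=\ln U$ by \eqref{eq:ab}. Lemma~\ref{lem:filter}(b) then gives $\bu\in\cB(k_j)$. So every key that contributes to $(\widehat Gv)_i$ through $\bu$ is stored in that bucket. Moreover,
\[
\big\langle(\|q_i\|_2^2,-2q_i,1),\,(1,k_j,\|k_j\|_2^2)\big\rangle=r_{ij}^2 .
\]
Hence the round adds exactly $\widehat Gv$ to $y$. The output is $\overline Gv$, where $\overline G$ is the average of $L$ independent copies of $\widehat G$.

\textbf{Error.} Suppose $k_j$ is in the group of $q_i$, so that $r_{ij}\le2R$. Given $b$, apply Lemma~\ref{lem:filter}(c) to $\psi_b$ with $\eta=3w$, as allowed by Lemma~\ref{lem:split}(b). Averaging over $b$ and using Lemma~\ref{lem:split}(a), we get
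\[
0\le G_{ij}-\E\widehat G_{ij}\le4R^2\cdot3w\,n^{-6}\le n^{-5},\qquad
\E\widehat G_{ij}^2\le r_{ij}^2\,2^m\cdot3w\,\E\widehat G_{ij}\le12R^22^mwK_{ij}.
\]
For all other pairs, $\widehat G_{ij}=0$ and $G_{ij}\le K_{ij}<n^{-5}$, so the bias and the second moment obey the same final bounds. Adding variances and squared biases gives
\[
\E\|\overline G-G\|_F^2\le\frac{12R^22^mw\kappa n}{L}+n^2\cdot n^{-10}.
\]
The claimed bound follows because $w\kappa n\le\delta^2T^2$ by \eqref{eq:facts}.

\textbf{Time.} By Lemmas~\ref{lem:groups} and~\ref{lem:filter}(a), in expectation one round stores at most $n^{o(1)}U\,\nnz(v)$ vectors and makes at most $n$ bucket visits. Listing the buckets takes expected time $dn^{o(1)}(n+U\,\nnz(v))$. Each stored vector costs $dn^{o(1)}$, including sorting and prefix sums. Each visit needs two binary searches and $O(d)$ further operations. Multiplying by $L$ gives the stated time.
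\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $s=\lfloor\sqrt n/(140\epsilon)\rfloor$, so $1\le s<n$. The first $s$ columns of $A$ have independent entries, uniform in $[1/(2s),1/s]$. The last column is all ones, and the other columns are zero. The $n$ largest entries sum to $n$ and the rest sum to at most $n$, so \eqref{eq:A} holds with $c=1$. Let $B$ be obtained by replacing each random entry with $1/s$, and let $x$ be the indicator vector of the first $s$ coordinates.

Suppose an algorithm reads at most $ns/4$ entries. Condition on its random choices and on the values it reads. This fixes $y$, and the unread random entries remain independent and uniform. At least $n/2$ rows have at least $s/2$ unread random entries. In such a row, $(Ax-y)_i=\mu_i+W_i$, where $\mu_i$ is fixed and $W_i$ is a sum of at least $s/2$ independent centered uniform variables of variance $1/(48s^2)$. Thus $W_i$ is symmetric, $\E W_i^2\ge1/(96s)$, and $\E W_i^4\le3(\E W_i^2)^2$.

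The Paley--Zygmund inequality gives $\Prb[W_i^2\ge1/(192s)]\ge1/12$. By symmetry, $(\mu_i+W_i)^2\ge1/(192s)$ with probability at least $1/24$. The rows are independent, so with probability $1-o(1)$ this happens in at least $n/100$ of them. In that case
\[
\|Ax-y\|_2^2\ge\frac{n}{19200\,s}>\epsilon^2s=\epsilon^2\|x\|_2^2 .
\]
A successful algorithm must therefore read more than $ns/4=\Omega(n^{3/2}/\epsilon)$ entries.
\end{proof}

\end{document}
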